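# Bounded Distance of Uniformly Random CSS Codes up to a Small Linear Check Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense random CSS codes have linear minimum distance, whereas uniformly random commuting permutation lifts of fixed degrees have distance two. We ask how heavy the checks must be before uniform sampling gives a good code. We sample commuting pairs of $m\times n$ binary matrices with column weight $J$ and row weight $L$, imposed either exactly or as upper bounds. Here $n$ and $L$ are even, and the design rate $1-2m/n$ is bounded away from zero and one. There are constants $L_0$ and $c>0$ such that, with high probability, the distance is bounded by a constant for $L_0\le L\le cn$ and is at most two for $L_0\le L\le cn/\log n$. When the weights are upper bounds, the distance is linear once $L/n$ exceeds $1/2$ by a constant, so the transition in that ensemble occurs at linear check weight. For permutation lifts with $J\ge3$, the relative distance vanishes whenever the lift size tends to infinity, however fast the degrees grow. The proof counts commuting pairs to within a factor $e^{O(n\log n)}$, uniformly over all sufficiently small densities.

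## 1. Introduction: the check weight needed for uniform sampling

A uniformly chosen regular parity-check matrix of column weight three already gives a classical code of linear distance [1]. Calderbank–Shor–Steane (CSS) codes require two commuting check matrices, and random dense pairs also give linear distance [2, 3]. Kasai [4] recently showed that sparse pairs behave differently. A uniformly random commuting pair of $J\times L$ arrays of permutation matrices has distance two with high probability, for fixed $J\ge3$ and fixed even $L>2J$. How fast must the check weight grow before the dense behavior returns?

Two scales suggest themselves. At weight of order $\log n$, independent random rows begin to cover every column. At weight of order $\sqrt n$, two random rows begin to overlap. Theorem 4.1 shows that neither is enough. For design rate bounded away from zero and one, the distance stays bounded from a large constant check weight up to a small constant fraction of $n$. This holds for regular matrices and for matrices with bounded row and column weights. The failure of uniform sampling therefore persists far outside the low-density parity-check (LDPC) regime.

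The closest earlier result is [4]. We take from it the paired-column lower bound, the comparison of two counts, and the use of rank to exclude stabilizers. Its upper bound relies on each column lying in only $O_{J,L}(1)$ short minimal dependencies, an estimate that is not uniform in the degrees. A competing structure also appears at large weight. If one matrix has only $n/L$ distinct rows, then each row of the other has only $n/L$ parity conditions to satisfy. Our count treats equal columns and low rank together, by grouping columns that agree modulo a suitable subspace.

Sparse self-orthogonal matrices were counted heuristically in [5, Sec. 4.2]. A sequential sampler for such matrices, allowing growing row weight, is analyzed in [6] through an independent-row model. It does not constrain column weights, and its output is not known to be uniform. For constant check weight, a pseudorandomness condition is known to force a small relative distance, although the resulting upper bound remains linear in $n$ [7].

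Good CSS codes of constant check weight exist [8, 9], and structured random stabilizer codes of constant check weight approach the Gilbert–Varshamov bound [10]. Our result concerns the uniform law on matrix pairs and places no restriction on those constructions.

The proof uses three known tools. The first is a two-measure inequality of Talagrand [11]. The second is the encoding of a set through its union with a random set, as in work on the sunflower lemma [12, 13]. The third is a Halász-type use of Hölder's inequality over disjoint independent sets, as in the counting of Hadamard matrices [14].

Section 2 defines the ensembles and derives a linear-algebraic consequence of distance. Section 3 gives the counting bounds, and Section 4 proves the main theorem. Appendix A proves the upper bound on the count. Appendix B treats densities above one half.

## 2. The ensembles, CSS distance, and separating pairs

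### 2.1 The uniform ensembles

Fix $0<\varepsilon<1/4$. Throughout, $n,m,J,L$ are positive integers satisfying

$$
n,L\text{ even},\qquad nJ=mL,\qquad \varepsilon\le m/n\le\tfrac12-\varepsilon. \tag{2.1}
$$

The *density* is $p=L/n=J/m$. All parameters except $\varepsilon$ may vary with $n$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

A *commuting pair* consists of $m\times n$ matrices $H_X,H_Z$ over $\mathbb F_2$ with $H_XH_Z^{\mathsf T}=0$. We consider three sets of commuting pairs.

- In $\mathcal M$, each matrix has column weights at most $J$ and row weights at most $L$.
- In $\mathcal R$, these weights are exactly $J$ and $L$.
- In $\mathcal G$, defined when $n=LP$, each matrix is a $J\times L$ array of $P\times P$ permutation matrices. This is the ensemble of [4], and its density is $1/P$.

Thus $\mathcal G\subseteq\mathcal R\subseteq\mathcal M$. Rows and columns are labeled, and each set carries its uniform distribution.

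Logarithms are natural unless marked otherwise. Put $h(p)=-p\log p-(1-p)\log(1-p)$. For $p\le1/2$ we use the standard bounds

$$
p\log\frac1p\le h(p)\le p\log\frac ep,\qquad
\sum_{w\le pN}\binom Nw\le e^{Nh(p)},\qquad
\binom mJ\ge\frac{e^{mh(p)}}{m+1}.
$$

### 2.2 Distance and separation

The code encodes at least $n-2m\ge2\varepsilon n$ qubits. Its distance $d$ is the least weight of a vector in

$$
(\ker H_X\setminus\operatorname{row}H_Z)\cup(\ker H_Z\setminus\operatorname{row}H_X).
$$

For a set $a$ of column positions, let $H(a)$ be the sum of the corresponding columns of $H$. A family of sets is *$H$-independent* if its vectors $H(a)$ are linearly independent.

A commuting pair is *$Q$-separating* if the following holds for both $H=H_X$ and $H=H_Z$. From every family of disjoint sets of size one or two, we can discard at most $m+\varepsilon n/2$ sets and partition the rest into at most $Q$ subfamilies that are $H$-independent. This property is invariant under row permutations of either matrix.

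**Lemma 2.1 (Distance implies separation).** Consider a pair in $\mathcal M$.

(a) If $d>2$, the pair is $L$-separating.

(b) If $d>4u$ for an integer $1\le u\le\varepsilon n/4$, the pair is $\lceil n/s\rceil$-separating, where $s=u\log_2(\varepsilon n/(2u))$.

*Proof.* By symmetry take $H=H_X$. The indicator vectors of disjoint nonempty sets are independent. After discarding at most $m$ sets, they are independent modulo $\operatorname{row}H_Z$. For any dependency among the remaining vectors $H(a)$, the sum of the corresponding indicators then lies in $\ker H_X\setminus\operatorname{row}H_Z$.

In case (a), every remaining $H(a)$ is nonzero. Assign $a$ to the first row in which $H(a)$ is nonzero. A row meets at most $L$ sets, so $L$ colors suffice to give different colors to sets assigned to the same row. Vectors of one color have distinct leading rows and are independent.

In case (b), distinct $u$-element subfamilies have distinct sums, since equality would give a logical operator of weight at most $4u$. Any $\lceil\varepsilon n/2\rceil$ remaining vectors therefore have rank at least $\log_2\binom{\lceil\varepsilon n/2\rceil}{u}\ge s$. Remove independent subfamilies of size at least $s$ until fewer than $\varepsilon n/2$ sets remain. At most $n/s$ subfamilies are removed. ∎

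## 3. Bounds on the number of commuting pairs

We bound the size of each ensemble from below and the number of pairs of large distance from above. The two bounds have the same leading term $mn\,h(p)$. The result depends on the terms that remain after it cancels.

### 3.1 A lower bound from paired columns

**Lemma 3.1 (Sizes of the ensembles).** For $p\le1/2$,

$$
\log|\mathcal R|\ge mn\,h(p)-2n\log n,\qquad \log|\mathcal G|\ge mn\,h(p)-2nJ.
$$

*Proof.* For any $m\times(n/2)$ matrices $X',Z'$, the matrices $(X'\ X')$ and $(Z'\ Z')$ commute. Permutation arrays give $|\mathcal G|\ge(P!)^{JL}\ge(P/e)^{nJ}$. Since $mn\,h(p)\le nJ\log(eP)$, the second bound follows.

There are $\binom mJ^{n/2}$ choices of $X'$ with all column weights $J$. Among them, the constant row-weight vector $(L/2,\ldots,L/2)$ is a most frequent one. To see this, fix all but two rows. The number of completions with prescribed weights in those two rows is a binomial coefficient, which does not decrease when the weights move closer together.

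There are at most $(n/2+1)^m$ row-weight vectors. Hence at least $\binom mJ^{n/2}(n/2+1)^{-m}$ choices of $X'$ are regular. Squaring gives the first bound. ∎

### 3.2 An upper bound uniform in the density

**Lemma 3.2 (Counting separating pairs).** There are positive constants $p_0\le1/4$, $c_1$ and $C_1$, depending only on $\varepsilon$, with the following property. Let $p\le p_0$, let $n$ be sufficiently large, and put

$$
\Gamma=mn\,h(p)+C_1n\log n.
$$

Then $|\mathcal M|\le e^\Gamma$. For all integers $Q,t$ with $1\le t\le\min\{Q,1/(4p)\}$, the number of $Q$-separating pairs in $\mathcal M$ is at most

$$
\exp\Big\{\Gamma-c_1nL\,\frac tQ\log\frac1{tp}\Big\}. \tag{3.1}
$$

*Proof.* See Appendix A. ∎

In particular, for $p\le p_0$, both $\log|\mathcal M|$ and $\log|\mathcal R|$ equal $mn\,h(p)+O(n\log n)$. Without commutation the leading term would be $2mn\,h(p)$. To this accuracy, commutation removes the entropy of one whole matrix.

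### 3.3 Pairs of large distance

Let $M_{>D}$ be the number of pairs in $\mathcal M$ with $d>D$.

**Lemma 3.3 (Upper bounds at a prescribed distance).** Let $p\le p_0$. The following hold for all sufficiently large $n$.

(a) If $L^2\le n/4$, then $\log M_{>2}\le\Gamma-c_1nL\log(n/L^2)$.

(b) If $L^2>n/4$, then $\log M_{>2}\le\Gamma-c_1n^2/(8L)$.

(c) If $u$ is a fixed positive integer and $L\ge n/\log^2n$, then $\log M_{>4u}\le\Gamma-(c_1u/16)\,n\log n$.

(d) If $L\ge4$ and $p\to0$, then $\log M_{>L}\le\Gamma-\omega(nL)$.

*Proof.* Apply Lemma 2.1 and (3.1). For (a), take $t=Q=L$.

For (b) and (c), take $t=\lfloor1/(4p)\rfloor$, so that $Lt\ge n/8$ and $\log(1/(tp))\ge1$. In (b), take $Q=L\ge t$. In (c), the parameter of Lemma 2.1(b) satisfies $u\log n\le s=O(\log n)$. Thus $Q=\lceil n/s\rceil$ satisfies $t\le Q\le2n/(u\log n)$.

For (d), take $u=\lfloor L/4\rfloor$. Then $s\ge(L/8)\log_2(2\varepsilon/p)$, and $Q=\lceil n/s\rceil$ satisfies $Qp\le L/s+p\to0$. We may take $t=Q$, and $\log(1/(Qp))\to\infty$. ∎

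## 4. Main theorem: bounded distance at growing check weight

**Theorem 4.1 (Distance of a uniformly sampled pair).** For every $0<\varepsilon<1/4$ there are constants $c>0$, $L_0$ and $D$ such that the following hold along every parameter sequence satisfying (2.1) with $n\to\infty$.

1. If $L_0\le L\le cn$, a uniform pair from $\mathcal M$ or $\mathcal R$ has $d\le D$ with high probability.
2. If $L_0\le L\le cn/\log n$, such a pair has $d\le2$ with high probability. In $\mathcal R$, it has $d=2$ with high probability.
3. If $J\ge3$ and $P\to\infty$, a uniform pair from $\mathcal G$ has $d\le L=n/P$ with high probability. If also $L\le cP$, it has $d=2$ with high probability.

*Proof.* Choose

$$
L_0\ge\frac{4(C_1+3)}{c_1},\qquad
c=\min\Big\{p_0,\ \frac{c_1}{8(C_1+3)},\ e^{-2/c_1}\Big\},\qquad
D=4\Big\lceil\frac{16(C_1+3)}{c_1}\Big\rceil.
$$

By passing to subsequences, we may treat each parameter range separately.

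If $L_0\le L\le\sqrt n/2$ and $n$ is large, then $L\log(n/L^2)\ge(L_0/2)\log n$. This is immediate for $L\le n^{1/4}$, and otherwise the left side exceeds $n^{1/4}$. In this range, therefore,

$$
\tfrac12c_1nL\log(n/L^2)\ge(C_1+3)\,n\log n. \tag{4.1}
$$

For part 2, Lemma 3.3(a,b) gives $\log M_{>2}\le mn\,h(p)-3n\log n$. By Lemma 3.1, $\Pr\{d>2\}\le n^{-n}$ in both ensembles. A matrix in $\mathcal R$ has no zero column, so there $d\ge2$.

For part 1, it remains to consider $cn/\log n<L\le cn$. Lemma 3.3(c) gives $\log M_{>D}\le mn\,h(p)-3n\log n$, and the same comparison applies.

For part 3, only finitely many degree pairs have $L<L_0$. For these we use [4, Lemma B.2]: for fixed $J\ge3$ and fixed even $L>2J$, a uniform pair from $\mathcal G$ has $d=2$ with high probability.

If $L_0\le L\le cP$, then $n/L^2=P/L\ge1/c$. Half of the saving in Lemma 3.3(a) is at least $nL\ge2nJ$, and the other half satisfies (4.1). Lemma 3.1 gives $M_{>2}/|\mathcal G|\to0$.

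Finally, if $L>cP$, then $L>\sqrt{cn}$. The saving in Lemma 3.3(d) dominates $2nJ+C_1n\log n$, so $M_{>L}/|\mathcal G|\to0$. ∎

Lemma B.1 shows that $\mathcal M$ has linear distance when $p$ exceeds $1/2$ by a constant. For that ensemble, the upper endpoint in part 1 is thus optimal up to the value of $c$.

The constants have not been optimized, and the value of $c$ supplied by the proof is very small. We do not locate the transition or prove a linear-distance counterpart for $\mathcal R$. Between $cn/\log n$ and $cn$, we prove that the distance is bounded but not that it is at most two.

## Appendix A. Entropy proof of the counting bound

We divide each matrix into sixty blocks of rows and compare one block from each side. Each column position has two columns to describe, one in each block. Given the opposite blocks, we show that their combined entropy cost is at most that of one column. There is a strict saving unless the position has one of three simple forms. The separating property gives a further saving on positions of those forms.

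Write $\operatorname{Ent}$ for Shannon entropy, and put

$$
\eta=\frac1{100},\qquad C_2=7200\,(2+1/\varepsilon),\qquad K=\lceil64C_2\rceil,\qquad \Lambda=\log\frac{1-p}{p}.
$$

We take $p_0$ sufficiently small in terms of $K$. Since $p\ge1/n$, we have $\Lambda\le\log n$. The *nullity* of a family of vectors is its size minus its rank.

### A.1 Equal columns modulo a subspace

Let $B$ be a binary matrix with $n$ columns. For a subspace $U$ of the ambient column space, let $\ell(U)$ count the positions whose columns lie outside $U$. Let $\nu(U)$ count the cosets other than $U$ that contain a column. Choose, by a fixed rule, a subspace minimizing

$$
K\dim U+\ell(U)+\nu(U),
$$

and put $r(B)=\dim U$.

Positions whose columns lie in $U$ are *$B$-loops*. The other positions are partitioned by their cosets into *$B$-classes*. We also regard each class as a vector in the quotient by $U$.

Each loop has a *relation vector*, namely its column. Each member of a class other than the first also has one, namely the sum of its column and the first member's column. All relation vectors lie in $U$.

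We use Talagrand's inequality in the following form, obtained by complementing coordinates in [11, Theorem 2.3.4 and (2.3.7)]. Let $T_q$ contain each element of a finite set independently with probability $q$. For a nonempty family $\mathcal S$ of subsets, put $f(W)=\min_{S\in\mathcal S}|S\setminus W|$. Then, for $0<\sigma<q<1$,

$$
\Pr\{T_\sigma\in\mathcal S\}\;\mathbb E\,(q/\sigma)^{f(T_q)}\le1. \tag{A.1}
$$

**Lemma A.1 (Consequences of minimality).**

(a) Every class has at most $K$ members.

(b) After any $j$ relation vectors are deleted, the rest have rank at least $r(B)-2j/K$.

(c) Let $\mathcal C$ be any set of classes. Choose each independently with probability at most $\sigma$, where $0<\sigma<1/(4K)$. The chosen classes have expected nullity at most $32K^2\sigma^3|\mathcal C|$.

*Proof.* Adjoining a class to $U$ raises the dimension by one, lowers $\ell$ by at least the class size, and does not raise $\nu$. This proves (a). Replacing $U$ by the span of the undeleted relation vectors raises each of $\ell$ and $\nu$ by at most $j$. This proves (b).

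For (c), monotonicity lets us take all probabilities equal to $\sigma$. Say that a class is *affected* by $W\subseteq\mathcal C$ if, modulo the span of $W$, it is zero or equals another class. By minimality, adjoining $W$ to $U$ lowers $\nu$ by at most $K|W|$. Hence at most $2K|W|$ classes are affected. With $q=1/(4K)$, some $e\in\mathcal C$ is therefore affected by $T_q$ with probability at most $1/2$.

Let $\mathcal S$ consist of the sets $S\subseteq\mathcal C$ for which $S\setminus\{e\}$ spans $e$. If $e$ is not affected by $W$, then $f(W)\ge2$. Thus (A.1) gives $\Pr\{T_\sigma\in\mathcal S\}\le2(\sigma/q)^2$, and this also holds if $\mathcal S$ is empty.

Deleting $e$ lowers the nullity of $T_\sigma$ only when $e\in T_\sigma$ and $T_\sigma\in\mathcal S$. These events are independent, so the expected decrease is at most $32K^2\sigma^3$. Induction on $|\mathcal C|$ completes the proof. ∎

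### A.2 The entropy of one commuting row

Comparison with the Bernoulli$(p)$ distribution shows that any random bit $b$ satisfies

$$
\operatorname{Ent}(b)\le\log\frac1{1-p}+\Lambda\,\mathbb Eb. \tag{A.2}
$$

The next two lemmas improve this bound under linear constraints. In both, $B$ is fixed, $\mathcal A$ is a family of disjoint sets of positions, and $\zeta\in\{0,1\}^{\mathcal A}$ is a random vector for which $\sum_a\zeta_aB(a)$ is constant.

**Lemma A.2 (Sets that are nonzero in the quotient).** Suppose each $a\in\mathcal A$ has one of the following forms, and define $\kappa_a$ accordingly:

- a singleton that is a $B$-class, with $\kappa_a=1/3$;
- a singleton inside a larger $B$-class, with $\kappa_a=1/2$;
- a pair meeting two different $B$-classes, with $\kappa_a=2/3$.

Then $\operatorname{Ent}(\zeta)\le\sum_a(\kappa_a+\eta)(p+\Lambda\,\mathbb E\zeta_a)$.

*Proof.* Mark the positions in these sets independently of each other and of $\zeta$. Use probability $p^{1/2}/K^2$ for sets of the second form and $p^{1/3}/K^2$ otherwise. Let $T_0$ consist of the sets whose positions are all marked. Sets enter $T_0$ independently, with probabilities $\rho_a\ge p^{\kappa_a}/K^4$.

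We first bound the nullity of $(B(a))_{a\in T_0}$. Modulo $U$, the associated linear map factors through the space with one coordinate for each class containing a marked position. The kernel of the first factor is supported on members of $T_0$ that share a class with another member. Each set shares a class with at most $2K$ others, and all sets involved have $\rho_a\le p^{1/2}/K^2$. This kernel has expected dimension at most $2p|\mathcal A|/K^3$.

For the second factor, apply Lemma A.1(c) with $\sigma=p^{1/3}/K$ and $|\mathcal C|\le2|\mathcal A|$. Its kernel has expected dimension at most $64p|\mathcal A|/K$. The expected nullity of $T_0$ is therefore at most $p|\mathcal A|/3$.

Now put $T=T_0\cup\operatorname{supp}\zeta$. Given $\zeta$, the relative entropy of the law of $T$ with respect to that of $T_0$ is $\sum_a\zeta_a\log(1/\rho_a)$. The expectation of this sum bounds the mutual information between $\zeta$ and $T$.

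Given $T$, the vector $\zeta$ lies in an affine space whose dimension is the nullity of $T$. This is at most the nullity of $T_0$ plus $\sum_a\zeta_a$. Hence

$$
\operatorname{Ent}(\zeta)\le\sum_a\Big(\frac p3+\mathbb E\zeta_a\log\frac2{\rho_a}\Big).
$$

For sufficiently small $p_0$, we have $\log(2/\rho_a)\le(\kappa_a+\eta)\Lambda$. ∎

**Lemma A.3 (Unions of independent families).** Suppose $\mathcal A$ is a union of $t$ families that are $B$-independent, where $tp\le1/4$. Put $g_t=\frac14\log(1/(tp))$. Then $0<g_t<\Lambda$ and

$$
\operatorname{Ent}(\zeta)\le\sum_a\big(p+(\Lambda-g_t)\,\mathbb E\zeta_a\big).
$$

*Proof.* We may take the $t$ families to be disjoint. Put $\theta=\sqrt{p/t}<1$, and let $y$ be a uniform binary vector. Within each family, the signs $(-1)^{y\cdot B(a)}$ are independent and uniform. Summing over the solutions $z$ of the constraint, Fourier inversion and Hölder's inequality give

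$$
\sum_z\theta^{\operatorname{wt}(z)}
\le\mathbb E_y\prod_a\big(1+(-1)^{y\cdot B(a)}\theta\big)
\le\Big(\frac{(1+\theta)^t+(1-\theta)^t}2\Big)^{|\mathcal A|/t}.
$$

The expression in parentheses is at most $\cosh(t\theta)\le e^{tp/2}$. Gibbs' inequality now yields

$$
\operatorname{Ent}(\zeta)\le p|\mathcal A|/2+\log(1/\theta)\sum_a\mathbb E\zeta_a.
$$

Finally, $0<\log(1/\theta)=\log(1/p)-2g_t\le\Lambda-g_t$, because $-\log(1-p)\le\frac14\log4\le g_t$. ∎

### A.3 Comparing two blocks of rows

Let $\mathcal F\subseteq\mathcal M$ be nonempty and invariant under row permutations of either matrix. Choose $(X,Z)$ uniformly from $\mathcal F$. Put

$$
m'=\lfloor m/60\rfloor\ge m/120,\qquad \mu=pm',\qquad \lambda=m'h(p).
$$

Form $A$ from a uniform ordered choice of $m'$ distinct row indices of $X$. Form $B$ from an independent choice of the same kind for $Z$. Then $AB^{\mathsf T}=0$. Apply the construction of Section A.1 to both blocks, and put $r=r(A)+r(B)$.

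A position is *clean* in each of three cases:

- it is an $A$-loop and a singleton $B$-class;
- it is a $B$-loop and a singleton $A$-class;
- it belongs to a pair that is both an $A$-class and a $B$-class.

Let $\Delta$ count the other positions. A class containing a clean position consists of clean positions, and we call it a clean class. The numbers of clean $A$-classes and clean $B$-classes sum to $n-\Delta$.

Take a largest family of clean $A$-classes that is a union of $t$ families that are $B$-independent. Do the same with $A$ and $B$ exchanged, and let $N_t$ be the sum of the two sizes.

**Lemma A.4 (Three entropy bounds).** There is a quantity

$$
\beta=n\lambda+(2+1/\varepsilon)\,mh(p)\,\mathbb Er+O(n\log n)
$$

such that, for every integer $1\le t\le1/(4p)$,

$$
\operatorname{Ent}(A)+\operatorname{Ent}(B)\le\beta+2\lambda\,\mathbb E\Delta, \tag{A.3}
$$

$$
\operatorname{Ent}(A\mid B)+\operatorname{Ent}(B\mid A)\le\beta-\tfrac18\lambda\,\mathbb E\Delta, \tag{A.4}
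$$

$$
\operatorname{Ent}(A\mid B)+\operatorname{Ent}(B\mid A)\le\beta+2\lambda\,\mathbb E\Delta-\tfrac12\mu g_t\,\mathbb EN_t. \tag{A.5}
$$

*Proof.* We describe $A$. The description of $B$ is symmetric.

*The relation vectors.* First specify $r(A)$, the loops and the classes. Specify also the indices of $r(A)$ relation vectors forming a basis of $U$, which exist by Lemma A.1(b), and the indices of $r(A)$ rows on which $U$ projects injectively. All this costs $O(n\log n)$.

Next reveal those rows and the at most $2r(A)$ columns defining the basis. The weight bounds limit the cost to $(2+1/\varepsilon)\,mh(p)\,\mathbb Er(A)$. Every relation vector is now known, so $A$ is determined by one representative column from each class. The rest of the description is conditional on this information.

*The cost of a column.* For the $i$th columns $A_i$ and $X_i$, put

$$
\xi_i=\operatorname{wt}(A_i)-\frac{m'}m\operatorname{wt}(X_i),\qquad \pi_i=\lambda+\Lambda\xi_i.
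$$

Then $\operatorname{wt}(A_i)\le\mu+\xi_i$, and

$$
\pi_i=m'\log\frac1{1-p}+\Lambda(\mu+\xi_i)\ge\mu+\Lambda(\mu+\xi_i). \tag{A.6}
$$

By (A.2), under any conditioning the entropy of $A_i$ is at most the conditional mean of $\pi_i$. Any member of a class may serve as its representative, so we may average the resulting bounds over representatives.

This will give costs of the form $\mathbb E\sum_iw_i\pi_i$ with random coefficients $w_i\in[0,1]$. On clean positions, $w_i$ will equal $\gamma_i$, defined as $1$ on $B$-loops, $1/2$ on $B$-classes of size two, and $0$ elsewhere.

Given $(X,Z,B)$, the variable $\xi_i$ is centered hypergeometric with variance at most $\mu$. In particular $\mathbb E\gamma_i\xi_i=0$. Also,

$$
|\xi_i|\le\eta\mu+\frac{\xi_i^2}{4\eta\mu},\qquad
\mathbb E\sum_i\frac{\xi_i^2}{4\eta\mu}\le25n. \tag{A.7}
$$

Apply (A.7) to the at most $\Delta$ positions where $w_i\ne\gamma_i$. Since $\mu\Lambda\le\lambda$, we obtain

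$$
\mathbb E\sum_iw_i\pi_i\le\lambda\,\mathbb E\sum_iw_i+\eta\lambda\,\mathbb E\Delta+O(n\log n). \tag{A.8}
$$

Write $w_i'$ for the corresponding coefficient in the description of $B$.

*Proof of (A.3).* Give loops coefficient zero and each member of a class $a$ coefficient $1/|a|$. Then $w_i+w_i'=1$ on clean positions and $w_i+w_i'\le2$ elsewhere. Apply (A.8) on both sides.

*Proof of (A.4).* Condition also on $B$. Let $\mathcal A$ consist of the $A$-classes having one of the forms in Lemma A.2. None of them is clean. Reveal the other classes first, averaging uniformly over representatives, with one exception. In a pair containing exactly one $B$-loop, give the loop coefficient $2/3$ and the other position coefficient $1/3$.

For a row $x$ of $A$, let $\zeta_a$ be its entry at the representative of $a\in\mathcal A$. Its other entries in $a$ equal $\zeta_a$ plus known bits. Thus $Bx^{\mathsf T}=0$ fixes $\sum_a\zeta_aB(a)$. Apply Lemma A.2 to each row, sum over rows, and use (A.6). Each member of $a$ receives coefficient $(\kappa_a+\eta)/|a|$. Apart from the terms in $\eta$, the coefficients are as follows.

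| Position $i$ | Coefficient $w_i$ |
|---|---|
| $A$-loop | $0$ |
| In an $A$-class of size at least three | at most $1/3$ |
| Singleton $A$-class | $1$ if a $B$-loop, $1/3$ if a singleton $B$-class, $1/2$ otherwise |
| In a two-element $A$-class that lies in one $B$-class or consists of $B$-loops | $1/2$ |
| In any other two-element $A$-class | $2/3$ if a $B$-loop, $1/3$ otherwise |

Clean positions again have $w_i+w_i'=1$. A non-clean position that is a loop on either side has $w_i+w_i'\le2/3$.

Suppose $i$ is a loop on neither side. Each coefficient is then either at most $1/3$ or equal to $1/2$. The value $w_i=1/2$ requires that the $A$-class of $i$ have size at most two and lie in a $B$-class of size at least two. If both coefficients are $1/2$, the two classes are the same pair, and $i$ is clean.

Every non-clean position therefore has $w_i+w_i'\le5/6+2\eta$, with the terms in $\eta$ restored. Since $1/6-4\eta>1/8$, inequality (A.8) gives (A.4).

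*Proof of (A.5).* Condition on $B$, and let $\mathcal A$ be the family of clean $A$-classes in the definition of $N_t$, chosen by a fixed rule. Reveal the other classes as for (A.3), and apply Lemma A.3 to each row. This gives the cost used for (A.3), reduced by

$$
g_t\,\mathbb E\sum_{a\in\mathcal A}\frac1{|a|}\sum_{i\in a}(\mu+\xi_i).
$$

By (A.7), the reduction is at least $\frac12\mu g_t\,\mathbb E|\mathcal A|-O(n\log n)$. Adding the two sides proves (A.5). ∎

### A.4 Finding independent families

The first bound below offsets the cost of the relation vectors. The second supplies the saving in (3.1).

**Lemma A.5 (Lower bounds on $N_t$).**

(a) We always have $Kr\le4N_K+8\Delta$.

(b) If every pair in $\mathcal F$ is $Q$-separating, then $\mathbb EN_Q+3\,\mathbb E\Delta\ge\varepsilon n/120$.

*Proof.* The relation vectors of $B$ at clean positions are exactly the vectors $B(a)$ for clean $A$-classes $a$. Delete the at most $\Delta$ other relation vectors. Then remove a maximal independent subfamily $K$ times in succession, and let $N$ be the total size of these subfamilies.

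If $N+\Delta<Kr(B)/4$, Lemma A.1(b) shows that each subfamily has size at least $r(B)/2$. Then $N\ge Kr(B)/2$, a contradiction. Hence $Kr(B)\le4N+4\Delta$, and adding the symmetric bound proves (a).

For (b), condition on $(X,Z,B)$ and consider all $B$-classes of size at most two. After discarding at most $m+\varepsilon n/2$ of them, we can partition the rest into $Q$ families that are $X$-independent.

For one such family of size $k$, the matrix with columns $X(a)$ has $k$ independent rows. Each is selected for $A$ with probability at least $1/120$. The family therefore contains an $A$-independent subfamily of expected size at least $k/120$.

Repeat this with the two sides exchanged. Together the two sides start with at least $n-\Delta$ classes, and they retain at least $n-\Delta-2m-\varepsilon n\ge\varepsilon n-\Delta$ after discarding. Finally, delete the at most $\Delta$ non-clean classes on each side. This gives $\mathbb EN_Q\ge(\varepsilon n-\mathbb E\Delta)/120-2\,\mathbb E\Delta$. ∎

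### A.5 Proof of the counting bound

*Proof of Lemma 3.2.* Divide each of $X$ and $Z$ into sixty consecutive blocks of $m'$ rows. The leftover rows have entropy $O(n)$. By row-permutation invariance, any block of $X$ together with any block of $Z$ has the law of $(A,B)$.

Reveal the first block of each matrix. For every later block, retain only the conditioning on the first block of the opposite matrix. The chain rule gives

$$
\log|\mathcal F|\le\operatorname{Ent}(A)+\operatorname{Ent}(B)+59\big(\operatorname{Ent}(A\mid B)+\operatorname{Ent}(B\mid A)\big)+O(n).
$$

Use (A.3) once and (A.4) fifty-seven times. Use (A.5) once with parameter $K$ and once with parameter $t$. Since $6-57/8<-1$ and $60\lambda\le mh(p)\le120\lambda$,

$$
\log|\mathcal F|\le mn\,h(p)+O(n\log n)+C_2\lambda\,\mathbb Er-\lambda\,\mathbb E\Delta-\tfrac12\mu g_K\,\mathbb EN_K-\tfrac12\mu g_t\,\mathbb EN_t.
$$

For sufficiently small $p_0$, we have $\frac12\mu g_K\ge\lambda/16$. Lemma A.5(a) and the choice of $K$ give $C_2r\le N_K/16+\Delta/8$. Hence, for a suitable $C_1$,

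$$
\log|\mathcal F|\le\Gamma-\tfrac12\lambda\,\mathbb E\Delta-\tfrac12\mu g_t\,\mathbb EN_t. \tag{A.9}
$$

Taking $\mathcal F=\mathcal M$ proves the first assertion.

Now let $\mathcal F$ be the set of $Q$-separating pairs, which we may assume is nonempty. Keeping the $t$ largest of $Q$ independent families gives $N_t\ge(t/Q)N_Q$. Also, $\mu g_t\le\lambda/4$. By Lemma A.5(b), the amount subtracted in (A.9) is at least

$$
\frac{\mu g_tt}{2Q}\big(\mathbb EN_Q+3\,\mathbb E\Delta\big)\ge\frac{\mu g_tt}{2Q}\cdot\frac{\varepsilon n}{120}.
$$

Since $\mu\ge\varepsilon L/120$, this proves (3.1) with $c_1=\varepsilon^2/115200$. ∎

## Appendix B. Linear distance above density one half

Above density one half, the weight bounds exclude almost no commuting pairs. The usual dense random-coding argument [2] then applies.

**Lemma B.1 (The dense endpoint).** Fix $\gamma>0$ and $0<\delta<1/2$ with $h(\delta)<\varepsilon\log2$. If $p\ge1/2+\gamma$, a uniform pair from $\mathcal M$ has $d>\delta n$ with high probability.

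*Proof.* First sample a commuting pair uniformly, without weight bounds. The probability of a given $H_Z$ is proportional to $2^{mj}$, where $j=m-\operatorname{rank}H_Z$. A uniform matrix has $j$ independent row dependencies with probability at most $2^{j(m-n)}$. Since $\sum_{j\ge1}2^{-j(n-2m)}\to0$, the law of $H_Z$ is within $o(1)$ of uniform in total variation. The same holds for $H_X$.

By Chernoff's bound, a uniform matrix satisfies the row and column weight bounds with high probability. The probability that its kernel contains a nonzero vector of weight at most $\delta n$ is at most $e^{nh(\delta)}2^{-m}\to0$. Thus, with high probability, the pair lies in $\mathcal M$ and has $d>\delta n$. Conditioning on membership in $\mathcal M$ proves the lemma. ∎
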